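# A short proof of the double-estimation-friendly property for high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** One correct regression model out of two can be enough for a valid test, and the reason fits in a few lines. Consider regressing each of $X$ and $Y$ on high-dimensional covariates $Z$ with the square-root Lasso, and correlating the residuals. Shah and Bühlmann (2023) show that when $X$ and $Y$ are conditionally independent given $Z$, the scaled correlation is asymptotically standard normal provided either regression follows a sparse linear model.

We give an elementary proof of this theorem under its original assumptions. Exchanging the errors for Gaussian ones, one at a time, removes the need for any conditional limit theory, and no central limit theorem is quoted. Setting the penalty to zero gives the corresponding theorem for the $t$-test. We also treat confidence intervals and heteroscedastic models.

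## 1 Introduction

This note concerns tests of the null hypothesis $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ from data $(\mathbf Y,\mathbf X,\mathbf Z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times p}$. Shah and Bühlmann (2023), henceforth SB, call a test *double-estimation-friendly* (DEF) if it is valid whenever one of two models is correct: the $Y$-model, for $\mathbf Y$ on $\mathbf Z$, or the $X$-model, for $\mathbf X$ on $\mathbf Z$. Their main result, Theorem 5 in the revised version of their paper, establishes this property for a regularised partial correlation in high dimensions. We restate it as Theorem 2 below and give it a simpler proof.

**Gaussian errors and random weights.** The following special case motivates our approach. Under the $Y$-model with errors $\boldsymbol\varepsilon$, the test statistic is, up to scaling and a small bias, a sum $\mathbf w^T\boldsymbol\varepsilon$. Here $\mathbf w$ is a random unit vector computed from $(\mathbf X,\mathbf Z)$. As the $X$-model may be wrong, we know almost nothing about its distribution. However, if $\mathbf g\sim\mathcal N_n(\mathbf 0,\sigma^2\mathbf I)$ is independent of the data, then
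$$
\mathbf w^T\mathbf g\sim\mathcal N(0,\sigma^2) \tag{1}
$$
exactly, whatever that distribution is.

We therefore leave $\mathbf w$ alone and turn $\boldsymbol\varepsilon$ into $\mathbf g$ one coordinate at a time. By Taylor's theorem, the $i$th exchange alters the expectation of a smooth function of the sum by at most a constant times $\mathbb E|w_i|^{2+\delta}$. These changes add up to at most a constant times $\mathbb E\|\mathbf w\|_\infty^\delta$, which tends to zero.

### 1.1 Relation to conditional central limit theorems

Most of the proof in SB lies in their Lemma 8, which gives the limit of $\mathbf w^T\boldsymbol\varepsilon$. They condition on the weights and apply the Lindeberg–Feller theorem. Because the Lyapunov condition holds only in probability, they first pass to almost surely convergent subsequences, use the Borel–Cantelli lemma to exclude degenerate residuals, and introduce regular conditional probabilities. Afterwards they undo the passage to subsequences and the conditioning.

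There are two standard ways to abbreviate this. One is to quote a conditional central limit theorem, such as that in Niu et al. (2024), or a martingale one (Brown, 1971). This moves the work into the quoted result. The other is to apply a Berry–Esseen inequality conditionally; see Zhang et al. (2024) for such an analysis of the $t$-statistic. This rests on a theorem harder than the one being proved.

The argument here bounds an unconditional expectation at fixed $n$, so there is no conditional limit to construct or undo. It uses only Taylor's theorem, bounded convergence and Slutsky's lemma. Some central limit argument is unavoidable, since Theorem 2 with $\mathbf Z=\mathbf 0$ and deterministic $\mathbf X$ contains Lyapunov's theorem for weighted sums. Our point is that the full theorem costs only the classical proof of that special case, together with one inequality for the bias.

### 1.2 Other related work

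The ingredients are not new. Exchanging summands is the method of Lindeberg (1922), and its use for dependent summands goes back to Lévy (1937). Chin (2021) gives a recent exposition, and Röllin (2018) gives quantitative martingale versions.

The split into noise and bias is that of the debiased Lasso (Zhang and Zhang, 2014), and we keep it from SB. That the square-root Lasso controls the bias without any model for $\mathbf X$ is used by van de Geer and Stucky (2016) and Shah and Bühlmann (2018). The latter treat Gaussian errors for the statistic considered here, which was introduced by Ren et al. (2015). Javanmard and Montanari (2014, Section 4) handle non-Gaussian errors for the debiased Lasso through a conditional Lindeberg condition.

### 1.3 Organisation of the paper

Section 2 states the result for the $t$-test. Section 3.1 states the main theorem, and Sections 3.2 and 3.3 cover confidence intervals and heteroscedastic models. A discussion follows in Section 4, and proofs are in the appendix. Section A.1 is the entire proof of the main theorem.

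## 2 Low dimensions

Throughout, the distribution of the data, the dimension $p$ and the regression coefficients may vary with $n$, whilst the constants $\sigma,\delta,\delta',M>0$ do not. Ratios with zero denominator are set to zero.

Let $\mathbf P$ be the orthogonal projection on to the column space of $\mathbf Z$, and put $\mathbf R:=(\mathbf I-\mathbf P)\mathbf X$. The least squares coefficient of $\mathbf X$ in the regression of $\mathbf Y$ on $(\mathbf X,\mathbf Z)$ is $\hat\theta=\mathbf R^T\mathbf Y/\|\mathbf R\|_2^2$. Its $t$-statistic is $T_{\rm OLS}:=\hat\theta\|\mathbf R\|_2/\tilde\sigma$, where $(n-p-1)\tilde\sigma^2$ is the residual sum of squares. The assumptions of SB are as follows.

- **(Y1)** $\mathbf Y=\mathbf Z\beta^Y+\boldsymbol\varepsilon$. Given $\mathbf Z$, the $\varepsilon_i$ are independent with mean $0$ and variance $\sigma^2$, and $\mathbb E(|\varepsilon_i|^{2+\delta}\mid\mathbf Z)\le M$.
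- **(Y2)** $\mathbb P(\mathbf R=\mathbf 0)\to0$ and $A_n:=\sum_{i=1}^n|R_i|^{2+\delta'}/\|\mathbf R\|_2^{2+\delta'}\stackrel{p}{\to}0$.

Here and below, (X$j$) denotes (Y$j$) with the roles of $X$ and $Y$ exchanged.

**Theorem 1** (SB, Theorem 1). *Let $p/n\to0$ and $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$. Under either (Y1)–(Y2) or (X1)–(X2), $T_{\rm OLS}\stackrel{d}{\to}\mathcal N(0,1)$.*

We shall obtain this as the unpenalised case of the high-dimensional argument.

## 3 High dimensions

### 3.1 Linear models

The square-root Lasso regression (Belloni et al., 2011) of $\mathbf X$ on $\mathbf Z$ with penalty $\lambda\ge0$ is
$$
\hat\beta^X\in\operatorname*{arg\,min}_{b\in\mathbb R^p}\big\{\|\mathbf X-\mathbf Zb\|_2/\sqrt n+\lambda\|b\|_1\big\}, \tag{2}
$$
with ties broken by a fixed measurable rule, so that $\hat\beta^X$ is a function of $(\mathbf X,\mathbf Z)$. Define $\hat\beta^Y$ likewise, and set
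$$
T_{\rm DEF}=T_{\rm DEF}(\mathbf Y,\mathbf X):=\sqrt n\,\frac{(\mathbf Y-\mathbf Z\hat\beta^Y)^T(\mathbf X-\mathbf Z\hat\beta^X)}{\|\mathbf Y-\mathbf Z\hat\beta^Y\|_2\,\|\mathbf X-\mathbf Z\hat\beta^X\|_2}.
$$
Condition (Y2) now refers to $\mathbf R:=\mathbf X-\mathbf Z\hat\beta^X$. With $s_Y$ the number of non-zero entries of $\beta^Y$, the remaining assumptions of SB are:

- **(Y3)** $s_Y\log(p)/\sqrt n\to0$.
- **(Y4)** $\|\hat\beta^Y-\beta^Y\|_1=O_{\mathbb P}\big(s_Y\sqrt{\log(p)/n}\big)$.
- **(Y5)** $\|\mathbf Y-\mathbf Z\hat\beta^Y\|_2^2/n\stackrel{p}{\to}\sigma^2$.

**Theorem 2** (SB, Theorem 5). *Let $\lambda=A\sqrt{2\log(p)/n}$ with $A>1$, and let $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$. Under either (Y1)–(Y5) or (X1)–(X5), $T_{\rm DEF}\stackrel{d}{\to}\mathcal N(0,1)$.*

The proof uses only four consequences of these assumptions. We record them so that the same argument serves for the other results.

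**Proposition 3.** *Let $\mathbf Y=\mathbf Z\beta+\boldsymbol\varepsilon$, let $\hat\beta$ be any estimator, and let $\mathbf R$ be the residual vector from (2) for any sequence of penalties $\lambda\ge0$. Suppose that*

- *(a) given $(\mathbf X,\mathbf Z,\varepsilon_1,\dots,\varepsilon_{i-1})$, each $\varepsilon_i$ has mean $0$, variance $\sigma^2$ and absolute moment of order $2+\delta$ at most $M$;*
- *(b) $\mathbb P(\mathbf R=\mathbf 0)\to0$ and $\|\mathbf R\|_\infty/\|\mathbf R\|_2\stackrel{p}{\to}0$;*
- *(c) $\sqrt n\,\lambda\|\beta-\hat\beta\|_1\stackrel{p}{\to}0$;*
- *(d) $\hat\sigma:=\|\mathbf Y-\mathbf Z\hat\beta\|_2/\sqrt n\stackrel{p}{\to}\sigma$.*

*Then $T:=\mathbf R^T(\mathbf Y-\mathbf Z\hat\beta)/(\hat\sigma\|\mathbf R\|_2)\stackrel{d}{\to}\mathcal N(0,1)$.*

### 3.2 Confidence intervals via inverting tests

Consider the partially linear model $\mathbf Y=\mathbf X\theta+F(\mathbf Z,\boldsymbol\varepsilon)$, with $F$ measurable and $\boldsymbol\varepsilon\perp\!\!\!\perp\mathbf X\mid\mathbf Z$. Here $\mathbf Y-\mathbf X\theta\perp\!\!\!\perp\mathbf X\mid\mathbf Z$, so Theorem 2 immediately gives the following. We write $z_\alpha$ for the upper $\alpha/2$ point of $\mathcal N(0,1)$.

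**Corollary 4** (cf. SB, Corollary 6). *If the remaining assumptions of Theorem 2 hold for the response $\mathbf Y-\mathbf X\theta$, then $\{t:|T_{\rm DEF}(\mathbf Y-\mathbf Xt,\mathbf X)|\le z_\alpha\}$ contains $\theta$ with probability tending to $1-\alpha$.*

### 3.3 Heteroscedastic linear models

Proposition 3 also applies to the weighted statistic of SB. Let $\mathbf D^Y,\mathbf D^X$ be known deterministic diagonal matrices. Let $\mathbf W^Y$ and $\mathbf W^X$ be $\mathbf D^Y\mathbf Z$ and $\mathbf D^X\mathbf Z$ with columns rescaled to length $\sqrt n$, and put $\mathbf W:=(\mathbf W^Y,\mathbf W^X)$. The model in (Y1) becomes $\mathbf D^Y\mathbf Y=\mathbf W^Y\beta^Y+\boldsymbol\varepsilon$.

Using the square-root Lasso with $\lambda$ as in Theorem 2, regress $\mathbf D^Y\mathbf Y$ on $\mathbf W^Y$ to get $\hat\beta^Y$. Then regress the residuals on $\mathbf W$ to get coefficients $\hat\gamma\in\mathbb R^{2p}$ and new residuals $\mathbf R^Y$. Define $\mathbf R^X$ symmetrically, and let
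$$
T_{\text{W-DEF}}:=\sqrt n\,\frac{(\mathbf R^X)^T\mathbf R^Y}{\|\mathbf R^X\|_2\|\mathbf R^Y\|_2}.
$$

**Theorem 5.** *Assume (Y1)–(Y4) for the weighted model, with $\mathbf R=\mathbf R^X$. Suppose that $\max_j\sum_i|W_{ij}|^{2+\delta}\le nM$ with probability tending to one, that $p\to\infty$, and that*
$$
r_n:=\min(n,p)\,(\log p)^{1+\delta/2}\,n^{-\delta/2}\to0. \tag{3}
$$
*Then for some constant $C$,*
$$
\mathbb P\big(\|\hat\gamma\|_1\le C\|\beta^Y-\hat\beta^Y\|_1\big)\to1, \tag{4}
$$
*and if $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ then $T_{\text{W-DEF}}\stackrel{d}{\to}\mathcal N(0,1)$.*

This is a version of Theorem 7 of SB that does not need (Y5), and whose proof avoids moderate deviation theory. The growth condition differs, as SB assume $p\le n^{c\delta}$ for some $c<1$. For $\delta>2$, their condition implies (3). For $\delta\le2$, (3) is more restrictive, though it covers the range $p\le n^{c\delta/2}$ in Condition R of Belloni et al. (2011), whose Lemma 2 SB invoke. The next example shows that (4) can fail in the wider range.

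**Example 1.** Take $\delta=1$ and $p\sim n^{3/4}$, with $n-p$ divisible by $4$. Let $\mathbf v$ and $\mathbf X$ vanish on the first $p$ coordinates and then repeat the patterns $(1,1,-1,-1)$ and $(1,-1,1,-1)$ respectively. Let $\mathbf Z$ have columns $\mathbf e_j+\mathbf v$, where $\mathbf e_j$ is the $j$th basis vector. Take $\mathbf D^Y=\mathbf I$, and let $D^X_{ii}$ be $n^{1/3}$ for $i\le p$ and $1$ otherwise. Finally let $\mathbf Y=\boldsymbol\varepsilon$ have i.i.d. symmetric entries with $\mathbb P(|\varepsilon_i|>t)=t^{-4}$ for $t\ge1$.

Up to factors $1+o(1)$, the columns of $\mathbf W$ are $\mathbf e_j+\mathbf v$ and $n^{1/3}\mathbf e_j+\mathbf v$, so the moment conditions hold. All columns are orthogonal to $\mathbf D^X\mathbf X=\mathbf X$, so $\mathbf R^X=\mathbf X$ and (Y2) holds.

For a response $\mathbf y\neq\mathbf 0$ and design $\mathbf V$, zero is the unique square-root Lasso solution if $\|\mathbf V^T\mathbf y\|_\infty/\|\mathbf y\|_2<\sqrt n\lambda$, and is not a solution if the ratio exceeds $\sqrt n\lambda$. For $(\boldsymbol\varepsilon,\mathbf W^Y)$ the ratio is $O_{\mathbb P}(1)$. Thus $\hat\beta^Y=0=\beta^Y$ with probability tending to one, and (Y3)–(Y5) hold. For $(\boldsymbol\varepsilon,\mathbf W)$ the ratio is of order $n^{1/3}p^{1/4}n^{-1/2}\sim n^{1/48}$ in probability, since $\max_{j\le p}|\varepsilon_j|$ is of order $p^{1/4}$. Hence $\mathbb P(\hat\gamma\ne0)\to1$, and (4) fails.

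## 4 Discussion

In linear models, the DEF property comes from the symmetry of the statistic and three facts about the normalised residual $\mathbf w$ of the possibly misspecified regression:

1. It is nearly orthogonal to $\mathbf Z$, which removes the bias.
2. It has unit length, which makes (1) exact.
3. Its entries are small, which lets the errors be exchanged for Gaussian ones.

The first two hold by construction, and only the third is an assumption.

The shorter proof also gives somewhat more than Theorem 2. By Proposition 3, the errors need only be martingale differences, and the correct model may be fitted by any method satisfying (c) and (d). We have not addressed the separate results of SB on generalised linear models. In their high-dimensional procedure the weights are estimated from $\mathbf Y$, so $\mathbf w$ depends on the errors and our argument does not apply as it stands.

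## Appendix A: Proofs

### A.1 Proof of Theorem 2 and Proposition 3

For Theorem 2, by symmetry we may assume (Y1)–(Y5). These give (a)–(d) with $\beta=\beta^Y$ and $\hat\beta=\hat\beta^Y$:

- (a) follows from (Y1), since $\boldsymbol\varepsilon\perp\!\!\!\perp\mathbf X\mid\mathbf Z$ under the null.
- (b) follows from (Y2), since $(\|\mathbf R\|_\infty/\|\mathbf R\|_2)^{2+\delta'}\le A_n$.
- The quantity in (c) is $O_{\mathbb P}(s_Y\log(p)/\sqrt n)=o_{\mathbb P}(1)$ by (Y4) and (Y3).
- (d) is (Y5).

It remains to prove the proposition. Put $\Delta:=\beta-\hat\beta$ and $\mathbf w:=\mathbf R/\|\mathbf R\|_2$, except that $\mathbf w:=n^{-1/2}(1,\dots,1)^T$ when $\mathbf R=\mathbf 0$. Then $\mathbf w$ is a unit vector determined by $(\mathbf X,\mathbf Z)$, and whenever $\mathbf R\neq\mathbf 0$,
$$
\hat\sigma T=\mathbf w^T\boldsymbol\varepsilon+\mathbf w^T\mathbf Z\Delta. \tag{5}
$$

*The bias.* Let $\mathbf R\ne\mathbf 0$. Comparing $\hat\beta^X$ with $\hat\beta^X+h\Delta$ in (2) gives
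$$
\|\mathbf R\|_2-\|\mathbf R-h\mathbf Z\Delta\|_2\le|h|\sqrt n\,\lambda\|\Delta\|_1\qquad(h\in\mathbb R).
$$
The left side is $h\,\mathbf w^T\mathbf Z\Delta+o(h)$ as $h\to0$ from either side. Hence $|\mathbf w^T\mathbf Z\Delta|\le\sqrt n\,\lambda\|\Delta\|_1$, which is $o_{\mathbb P}(1)$ by (c).

*The noise.* Take $\mathbf g$ as in (1). Decreasing $\delta$ and increasing $M$ if necessary, assume that $\delta\le1$ and $\mathbb E|g_i|^{2+\delta}\le M$. Let $f$ and its first three derivatives be bounded by $K$. By Taylor's theorem,
$$
\big|f(u+h)-f(u)-hf'(u)-\tfrac12h^2f''(u)\big|\le K\min(h^2,|h|^3)\le K|h|^{2+\delta}. \tag{6}
$$
With $U_i:=\sum_{j<i}w_j\varepsilon_j+\sum_{j>i}w_jg_j$, we have the telescoping sum
$$
f(\mathbf w^T\boldsymbol\varepsilon)-f(\mathbf w^T\mathbf g)=\sum_{i=1}^n\big\{f(U_i+w_i\varepsilon_i)-f(U_i+w_ig_i)\big\}.
$$
By (a) and the independence of $\mathbf g$, both $\varepsilon_i$ and $g_i$ have mean $0$, variance $\sigma^2$ and $(2+\delta)$th absolute moment at most $M$ given $(U_i,w_i)$. So when we expand both terms about $U_i$ using (6), everything but the remainders cancels in expectation, leaving
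$$
\big|\mathbb Ef(\mathbf w^T\boldsymbol\varepsilon)-\mathbb Ef(\mathbf w^T\mathbf g)\big|\le2KM\,\mathbb E\sum_{i=1}^n|w_i|^{2+\delta}\le2KM\,\mathbb E\|\mathbf w\|_\infty^\delta.
$$
This tends to zero by (b), as $\|\mathbf w\|_\infty\le1$. Functions $f$ of this kind approximate the indicator of any half-line from above and below, so (1) gives $\mathbf w^T\boldsymbol\varepsilon\stackrel{d}{\to}\mathcal N(0,\sigma^2)$.

The result now follows from (5), (d) and Slutsky's lemma. ∎

### A.2 Proof of Theorem 1

Let $\hat\rho:=\mathbf R^T\mathbf Y/\{\|\mathbf R\|_2\|(\mathbf I-\mathbf P)\mathbf Y\|_2\}$, which is symmetric in $\mathbf X$ and $\mathbf Y$. By Pythagoras' theorem, the residual sum of squares is $\|(\mathbf I-\mathbf P)\mathbf Y\|_2^2(1-\hat\rho^2)$. This gives the classical identity
$$
T_{\rm OLS}=\sqrt{n-p-1}\,\hat\rho\big/\sqrt{1-\hat\rho^2}.
$$
It therefore suffices to show that $\sqrt n\hat\rho\stackrel{d}{\to}\mathcal N(0,1)$ under (Y1)–(Y2).

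Apply Proposition 3 with $\lambda=0$ and $\hat\beta$ a least squares estimator, so that $T=\sqrt n\hat\rho$. Conditions (a) and (b) hold as before, and (c) is trivial. For (d), we have $n\hat\sigma^2=\|\boldsymbol\varepsilon\|_2^2-\|\mathbf P\boldsymbol\varepsilon\|_2^2$ and $\mathbb E\|\mathbf P\boldsymbol\varepsilon\|_2^2=\sigma^2\,\mathbb E\operatorname{tr}\mathbf P\le\sigma^2p=o(n)$. The following standard law of large numbers completes the proof. ∎

**Lemma 6.** *Under (Y1), $\|\boldsymbol\varepsilon\|_2^2/n\stackrel{p}{\to}\sigma^2$.*

*Proof.* We telescope again, to first order (cf. von Bahr and Esseen, 1965). Assume $\delta\le1$ and let $\psi(u):=\sqrt{1+u^2}-1$. Since $|\psi'|,|\psi''|\le1$,
$$
\psi(u+h)\le\psi(u)+h\psi'(u)+2|h|^{1+\delta/2}.
$$
Each $h_i:=(\varepsilon_i^2-\sigma^2)/n$ has mean zero given the earlier ones. Hence $\mathbb E\psi(\sum_ih_i)\le2\sum_i\mathbb E|h_i|^{1+\delta/2}=O(n^{-\delta/2})$, and Markov's inequality gives $\sum_ih_i\stackrel{p}{\to}0$. ∎

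### A.3 Proof of Theorem 5

We first bound $\|\mathbf W^T\boldsymbol\varepsilon\|_\infty$ by truncation, in the manner of Fuk and Nagaev (1971). Fix $B\in(1,A)$ and $\kappa>0$ with $B^2(2-e^\kappa)>1$. Put $t:=B\sqrt{2\log p}$ and $\xi_{ij}:=tW_{ij}\varepsilon_i/(\sigma\sqrt n)$.

Work conditionally on $\mathbf Z$, on the event where the moment bound for $\mathbf W$ holds. There $\sum_i\max_j|W_{ij}|^{2+\delta}\le nM\min(n,2p)$. Markov's inequality and a union bound over $i$ then give
$$
\mathbb P\big(\max_{i,j}|\xi_{ij}|>\kappa\mid\mathbf Z\big)=O(r_n).
$$
For fixed $j$, the variables $\min(\xi_{ij},\kappa)$ are independent, have non-positive means, and have second moments summing to at most $t^2$. Using $e^y\le1+y+e^\kappa y^2/2$ for $y\le\kappa$, we get
$$
\mathbb P\Big(\sum_i\min(\xi_{ij},\kappa)>t^2\,\Big|\,\mathbf Z\Big)\le\exp(-t^2+e^\kappa t^2/2)=p^{-B^2(2-e^\kappa)}=o(1/p).
$$
The same holds for $-\xi_{ij}$. By a union bound, $\|\mathbf W^T\boldsymbol\varepsilon\|_\infty\le\sigma t\sqrt n$ with probability tending to one. Fix $a\in(B/A,1)$. By Lemma 6, with probability tending to one we have $\boldsymbol\varepsilon\neq\mathbf 0$ and
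$$
\|\mathbf W^T\boldsymbol\varepsilon\|_\infty/\|\boldsymbol\varepsilon\|_2\le a\sqrt n\,\lambda. \tag{7}
$$

Next we use the convexity argument of Belloni et al. (2011). Let $\gamma:=(\beta^Y-\hat\beta^Y,0)\in\mathbb R^{2p}$, so that $\mathbf R^Y=\boldsymbol\varepsilon+\mathbf W(\gamma-\hat\gamma)$. By (7), the Cauchy–Schwarz inequality and the optimality of $\hat\gamma$, in that order,
$$
\|\boldsymbol\varepsilon\|_2-a\sqrt n\,\lambda\|\gamma-\hat\gamma\|_1\le\frac{\boldsymbol\varepsilon^T\mathbf R^Y}{\|\boldsymbol\varepsilon\|_2}\le\|\mathbf R^Y\|_2\le\|\boldsymbol\varepsilon\|_2+\sqrt n\,\lambda(\|\gamma\|_1-\|\hat\gamma\|_1).
$$
Thus $\|\hat\gamma\|_1\le\|\gamma\|_1+a\|\gamma-\hat\gamma\|_1$, which gives (4) with $C=(1+a)/(1-a)$.

Finally, apply Proposition 3 with $(\mathbf D^Y\mathbf Y,\ \mathbf D^X\mathbf X-\mathbf W^X\hat\beta^X,\ \mathbf W)$ in place of $(\mathbf Y,\mathbf X,\mathbf Z)$, taking $\beta=(\beta^Y,0)$ and $\hat\beta=(\hat\beta^Y,0)+\hat\gamma$. The new predictor and design are functions of the original $(\mathbf X,\mathbf Z)$, so (a) and (b) hold as before. As $\beta-\hat\beta=\gamma-\hat\gamma$, condition (c) follows from (4), (Y3) and (Y4). The columns of $\mathbf W$ have length $\sqrt n$, so
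$$
\big|\hat\sigma-\|\boldsymbol\varepsilon\|_2/\sqrt n\big|\le\|\gamma-\hat\gamma\|_1\stackrel{p}{\to}0,
$$
and (d) follows from Lemma 6. ∎

## References

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98**, 791–806.

Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.* **42**, 59–66.

Chin, C. W. (2021). A short and elementary proof of the central limit theorem by individual swapping. arXiv:2106.00871.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909.

Lévy, P. (1937). *Théorie de l'addition des variables aléatoires.* Gauthier-Villars, Paris.

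Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–225.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* **52**. arXiv:2211.14698.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

Röllin, A. (2018). On quantitative bounds in the mean martingale central limit theorem. *Statist. Probab. Lett.* **138**. arXiv:1710.09115.

Shah, R. D. and Bühlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. *J. R. Stat. Soc. Ser. B* **80**, 113–135.

Shah, R. D. and Bühlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.* **38**. arXiv:1909.10828.

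van de Geer, S. and Stucky, B. (2016). $\chi^2$-confidence sets in high-dimensional regression. In *Statistical Analysis for High-Dimensional Data.* Springer. arXiv:1502.07131.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76**, 217–242.

Zhang, Z., Ding, P., Zhou, W. and Wang, H. (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.
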